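# UNDISCOUNTED BANDIT GAMES WITH STATE-SWITCHING

Claude

*Autonomous unpublished manuscript*

## Abstract

Keller and Rady characterize the Markov perfect equilibria of undiscounted two-armed bandit games under a separability condition that fails when the quality of the risky arm changes over time. This paper extends the characterization to a quality that follows a hidden finite Markov chain with positive transition rates. Players minimize long-run average regret and receive a background signal. Observations have a Brownian component with affinely independent state-contingent drifts, any jumps have bounded likelihood ratios, and the arms are tied in no state. A symmetric equilibrium exists at all such rates. When the rates are of order $\varepsilon$, every player in every Markov equilibrium follows the separable best-response rule, with the expected full-information payoff lowered by $\varepsilon\log(1/\varepsilon)A(\pi)+O(\varepsilon)$ at each interior belief $\pi$. The function $A$ is explicit and common to all players and equilibria. Given mean payoffs, it depends on the payoff process only through Kullback–Leibler divergences. With two states, the limits of equilibria are exactly the separable equilibria. With two states and Brownian payoffs, the symmetric equilibrium is unique at all positive rates, and its interior actions fall strictly with the noise.

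KEYWORDS: Strategic Experimentation, Restless Bandit, Markov Perfect Equilibrium.

*JEL* CLASSIFICATION NUMBERS: C73, D83.

# Introduction

This paper studies a continuous-time game in which patient players experiment with two-armed bandits and observe each other's results. The mean payoff of the risky arm is unknown and keeps changing, so learning never ends.

For a fixed mean, Bolton and Harris (2000) found all Markov equilibria of the two-state Brownian game. Keller and Rady (2010) extended their argument to every model in which the generator of beliefs is proportional to the total intensity of experimentation. Under this *separability condition*, best responses depend on the belief only through the expected risky payoff $m$ and the expected full-information payoff $f$. Keller and Rady (2020) prove existence and uniqueness of the symmetric equilibrium in Lipschitz strategies for Lévy payoffs and a fixed state from a finite set. Both of their papers point out that state-switching destroys separability, and neither solves that game. Switching states appear in the monopoly and duopoly models of Keller and Rady (1999, 2003). Hörner, Klein and Rady (2022) go beyond Markov strategies in discounted bandit games, but keep the state fixed.

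We characterize equilibria with switching, under assumptions (A1)–(A3) below and with all transition rates positive. Total regret is now infinite, so players minimize its long-run average. There are four results.

1. At all rates, the equilibria in Borel Markov strategies are described by the separable rule with $f$ replaced by an endogenous function $F_n$ for player $n$. A symmetric equilibrium exists (Theorem 1).
2. The main result identifies $F_n$. For rates of order $\varepsilon$, it equals $f-\varepsilon\log(1/\varepsilon)A+O(\varepsilon)$, uniformly over players, equilibria and compact sets of interior beliefs. Every equilibrium is within $O(\varepsilon)$ of the cooperative optimum, whose regret is of order $\varepsilon\log(1/\varepsilon)$ (Theorem 2).
3. With two states, every separable equilibrium, symmetric or not, is a limit of equilibria with switching, and there are no other limits. The symmetric equilibrium is unique for small $\varepsilon$ (Theorem 3).
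4. In Keller and Rady's own non-separable example, with two states and Brownian payoffs, $F_n<f$ and the symmetric equilibrium is unique at all positive rates. At none of these rates is it invariant to the payoff process (Theorem 4).

Several ideas are borrowed. The rearrangement of the Bellman equation is that of Bolton and Harris (2000). The form of $A$ has a precedent in Khasminskii and Zeitouni (1996), who show that the error in filtering a slowly switching chain is of order $\varepsilon\log(1/\varepsilon)$, with transition rates divided by Kullback–Leibler divergences in the constant. The vanishing-discount construction is standard in ergodic control (Arapostathis, Borkar and Ghosh, 2012), and Lemma 3 adapts the oscillation argument of Krylov and Safonov (1980). Cohen and Fedyashov (2015) study existence in ergodic games with controlled drift. The difficulty specific to our problem is that opponents set the speed of learning through arbitrary Borel strategies, and all estimates must hold uniformly over them.

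Section 1 describes the game and Section 2 gives examples. Section 3 collects estimates for the belief process. Section 4 treats the cooperative problem and then the equilibria, and Section 5 concludes.

## 1 Undiscounted Restless Bandits

Each of $N\ge2$ players divides a unit resource between a safe arm $S$, with flow payoff $s$, and a risky arm $R$. A common unobserved state follows a Markov chain on $\{0,\dots,L\}$ with generator $\varepsilon Q$, where $q_{ij}>0$ for $i\ne j$. Its stationary distribution is $\pi^\infty$. We take $0<\varepsilon\le1/e$, which does not restrict the rates because $Q$ is arbitrary, and write $\Lambda=\log(1/\varepsilon)$.

In state $i$, a fully used risky arm produces the increments of a Lévy process in a Euclidean space. This process has drift $\lambda_i$, covariance $\sigma^2\mathrm{Id}$ with $\sigma>0$, and a compound Poisson part with Lévy measure $\nu_i$ of finite mass $\bar\nu_i$. Its first coordinate is the payoff, with finite mean $\mu_i$ per unit of time.

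Allocating $k_n\in[0,1]$ to $R$ multiplies drift, covariance and Lévy measure by $k_n$. A background signal is equivalent to an allocation $k_0>0$. All actions and signals are public, and the sources of noise are independent. Put $K=\sum_{n=1}^Nk_n$, $K_{-n}=K-k_n$ and $\kappa=k_0+K$. We assume throughout:

**(A1)** $\lambda_1-\lambda_0,\dots,\lambda_L-\lambda_0$ are linearly independent.

**(A2)** Each $\nu_i$ is bounded by a constant multiple of each $\nu_j$. They may all be zero.

**(A3)** $\min_i\mu_i<s<\max_i\mu_i$, and no $\mu_i$ equals $s$.

The belief $\pi$ lies in the open simplex, whose vertices we denote by $e_i$. Let $m(\pi)$, $f(\pi)$, $\lambda(\pi)$ and $\nu(\pi)$ be the $\pi$-averages of $\mu_i$, $s\vee\mu_i$, $\lambda_i$ and $\nu_i$. As in the papers cited above, the game is formulated in terms of the belief process. The filtering equations (Liptser and Shiryayev, 1977, Theorem 9.1; Keller and Rady, 2020, Section 3) give it the generator
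$$\mathcal L_\kappa=\kappa D+B,\qquad Bu=\varepsilon(\pi Q)\cdot\nabla u,$$
where
$$
\begin{aligned}
Du={}&\frac1{2\sigma^2}\sum_{i,j}\pi_i\pi_j(\lambda_i-\lambda(\pi))\cdot(\lambda_j-\lambda(\pi))\,\partial_{ij}u\\
&+\int\big[u(J)-u(\pi)-\nabla u\cdot(J-\pi)\big]\,\nu(\pi)(dy).
\end{aligned}\tag{1}
$$
Here $J_i=\pi_i\frac{d\nu_i}{d\nu(\pi)}(y)$ is the belief after a jump $y$. Separability fails because $B\neq0$.

A Markov strategy is a Borel map from beliefs to $[0,1]$. The flow regret from action $k$ is
$$r(\pi,k)=f(\pi)-s+k\,(s-m(\pi))\ge0.$$
Player $n$ minimizes $\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Tr(\pi(t),k_n(t))\,dt$. A Markov profile is a *Markov perfect equilibrium* (MPE) if no player can do better with another Markov strategy from any initial belief. We identify strategies that agree Lebesgue-almost everywhere, and statements about strategies or second derivatives are meant almost everywhere.

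Given functions $F_1,\dots,F_N$, consider the rule
$$
k_n\begin{cases}=0&\text{if }F_n-s<(k_0+K_{-n})(s-m),\\ \in[0,1]&\text{if }F_n-s=(k_0+K_{-n})(s-m),\\ =1&\text{if }F_n-s>(k_0+K_{-n})(s-m).\end{cases}\tag{2}
$$
The *separable equilibria* of Keller and Rady (2010) are the profiles that satisfy (2) with every $F_n=f$. Where $m<s$, they depend only on the incentive to experiment $I=(f-s)/(s-m)$.

**Conventions.** The letters $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $\varepsilon$, beliefs or strategies. An *intensity* is a Borel function $\kappa$ of the belief with values in $[k_0,k_0+N]$. We write $\pi_{\min}=\min_i\pi_i$ and $\operatorname{osc}u=\sup u-\inf u$.

**Log-odds.** In the coordinates $x_j=\log(\pi_j/\pi_0)$, $j\ge1$,
$$Du=\tfrac12\operatorname{tr}(\Sigma\nabla_x^2u)+\beta\cdot\nabla_xu+\int[u(x+\xi(y))-u(x)]\,\nu(\pi)(dy),\qquad Bu=\eta\cdot\nabla_xu.\tag{3}$$
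The matrix $\Sigma$ is constant and positive definite by (A1). The functions $\beta$ and $\xi$ are bounded by (A2), and $|\eta|\le C\varepsilon/\pi_{\min}$. A bounded change in $x$ changes each $\pi_i$ by a bounded factor.

In the clock $\int\kappa\,dt$, the process $x$ is a Brownian motion with locally bounded drift and with jumps at a bounded rate. By Girsanov's theorem, each intensity therefore defines a strong Markov process, unique in law. It does not reach the boundary, since $\mathcal L_\kappa\sum_i\log(1/\pi_i)\le C$.

**Standard tools.** Fix $p=2L+2$, and let $\mathcal U$ be the set of bounded functions in $W^{2,p}_{\rm loc}$. These are $C^1$. By the Itô–Krylov formula (Krylov, 1980, Section 2.10), applied between jumps, $u(\pi(t))-\int_0^t\mathcal L_\kappa u$ is a local martingale for $u\in\mathcal U$, even under history-dependent actions. In particular, if $h$ is bounded and $h\le\mathcal L_\kappa u$, then the expected integral of $h$ over any horizon is at most $\operatorname{osc}u$. We call this *averaging*.

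We also use Gilbarg and Trudinger (2001, Theorems 9.1, 9.6, 9.11 and 9.15), for elliptic operators with constant principal part, bounded lower-order coefficients and non-positive zeroth-order coefficient. For such operators the weak and strong maximum principles hold, and the Dirichlet problem on a ball with zero boundary values is uniquely solvable in $W^{2,p}$. The $W^{2,p}$ norm of a solution on a smaller ball is bounded by a multiple of the $L^p$ norms of the solution and the right-hand side.

Apply the last estimate on a ball of radius $(1+\varepsilon/\pi_{\min})^{-1}$, rescaled to unit size, with the jump term on the right-hand side. Sobolev's embedding gives
$$|\nabla_xu|\le C(1+\varepsilon/\pi_{\min})\sup|u|+C\sup|\mathcal L_\kappa u|,\tag{4}$$
where the suprema are over a ball of fixed radius around $x$.

## 2 Examples

The payoff process will enter our formula through the Kullback–Leibler divergence, per unit of time, of state $j$ from state $i$:
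$$H_{ij}=\frac{|\lambda_j-\lambda_i|^2}{2\sigma^2}+\int\log\frac{d\nu_j}{d\nu_i}\,d\nu_j-\bar\nu_j+\bar\nu_i .$$
Define
$$
A(\pi)=\sum_{i\ne j}\pi_iq_{ij}\gamma_{ij},\qquad
\gamma_{ij}=\begin{cases}\dfrac{\mu_j-s}{k_0H_{ij}}&\text{if }\mu_i<s<\mu_j,\\[2ex]\dfrac{s-\mu_j}{(k_0+N)H_{ij}}&\text{if }\mu_j<s<\mu_i,\\[2ex]0&\text{otherwise.}\end{cases}\tag{5}
$$
By (A3), $A>0$ on the open simplex. Intuitively, players need about $\Lambda/H_{ij}$ units of information to notice a switch from $i$ to $j$. Meanwhile they use the arm that suited state $i$, and each loses about $\Lambda\gamma_{ij}$. So $\varepsilon\Lambda A$ is the expected rate at which switches create learning costs.

When $L=1$, we take $\mu_0<s<\mu_1$, identify $\pi$ with $\pi_1$, and write $p_0=\varepsilon q_{01}$ and $p_1=\varepsilon q_{10}$.

### 2.1 Brownian payoffs, two states

This is Example 2.6 of Keller and Rady (2010), with both rates positive. Here $\lambda_i=\mu_i$, there are no jumps, and $\mathcal L_\kappa u=\kappa au''+bu'$ with
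$$a(\pi)=\frac{(\mu_1-\mu_0)^2\pi^2(1-\pi)^2}{2\sigma^2},\qquad b(\pi)=(1-\pi)p_0-\pi p_1.$$
Formula (5) becomes
$$\varepsilon A(\pi)=\frac{2\sigma^2}{(\mu_1-\mu_0)^2}\left[(1-\pi)p_0\frac{\mu_1-s}{k_0}+\pi p_1\frac{s-\mu_0}{k_0+N}\right].$$

### 2.2 Lévy payoffs, two states

With two states, (A1) only asks that $\lambda_0\ne\lambda_1$. Jumps may carry good or bad news. Lump sums of a fixed size that arrive at rates $\bar\nu_0,\bar\nu_1>0$ add $\bar\nu_j\log(\bar\nu_j/\bar\nu_i)-\bar\nu_j+\bar\nu_i$ to $H_{ij}$.

### 2.3 Lévy payoffs, many states

For $L\ge2$, (A1) requires the risky arm to yield at least $L-1$ noisy indicators besides its payoff. It then holds for generic drifts.

## 3 Beliefs and Regret

In this section $\kappa$ is an arbitrary intensity and $\mathcal L=\mathcal L_\kappa$. We measure uncertainty by $G(\pi)=\sum_i\pi_i(1-\pi_i)$, which satisfies $1-\max_i\pi_i\le G\le2(1-\max_i\pi_i)$. Error terms will be bounded by
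$$\omega=\varepsilon+\sqrt{\varepsilon G}+(G+\varepsilon)^{17/16}(1+\varepsilon/\pi_{\min})^{1/2}.$$

**Lemma 1.** *There are functions $W_1,W_2,W_3\in\mathcal U$, independent of $\kappa$ and with values in $[0,C]$, such that*
$$
\begin{aligned}
\mathcal LW_1&\le C\sqrt\varepsilon-c\sqrt G,& W_1&\le C\sqrt{G+\varepsilon},\\
\mathcal LW_2&\le C\varepsilon\Lambda-G,& W_2&\le C\Lambda(1-\pi_i)\ \text{ for every }i,\\
\mathcal LW_3&\le C\varepsilon-\omega.
\end{aligned}
$$

*Proof.* We begin with three facts about a smooth function $\varphi$ on $(0,1)$. The first and second $x$-derivatives of $\pi_j$ are $O(\pi_j)$, so (3) gives
$$|D\varphi(\pi_j)|\le C\sup_z\big(z|\varphi'(z)|+z^2|\varphi''(z)|\big).\tag{6}$$
Since $(\pi Q)_j\ge c-C\pi_j$,
$$B\varphi(\pi_j)\ge c\,\varepsilon\varphi'(\pi_j)-C\qquad\text{if }0\le z\varphi'(z)\le1\text{ for all }z.\tag{7}$$
The two most likely states each have probability at least $G/2L$, and $|\lambda_j-\lambda(\pi)|\ge c$ for one of them. For a concave function the jump term in (1) is non-positive. Hence
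$$D\sum_j\varphi(\pi_j)\le-c\inf_{z\ge G/2L}z^2|\varphi''(z)|\qquad\text{if }\varphi\text{ is concave.}\tag{8}$$

Take $W_1=\sum_j\sqrt{\pi_j+\varepsilon}-1$. Its summands satisfy $z^2|\varphi''|\ge c(\sqrt z-\sqrt\varepsilon)$ and $|\varphi'|\le\varepsilon^{-1/2}$. Take for $W_2$ a large multiple of $\sum_j\pi_j\log\frac{1+\varepsilon}{\pi_j+\varepsilon}$. Its summands are concave and satisfy $z^2|\varphi''|\ge z-\varepsilon$ and $|\varphi'|\le C\Lambda$. The two drift bounds follow from (8), and the size bounds hold term by term.

For $W_3$, put $\psi=(G+\varepsilon)^{17/16}$ and $\varphi(z)=\sqrt{z/(z+\varepsilon)}$. The first and second $x$-derivatives of $\psi\varphi(\pi_j)$ are $O(\psi)$, and $|B\psi|\le C\varepsilon$. By (7), $B\varphi(\pi_j)\ge c\sqrt{\varepsilon/\pi_j}-C$. Therefore
$$\mathcal L\Big(-\psi\sum_j\varphi(\pi_j)\Big)\le-c\,\psi\sqrt{\varepsilon/\pi_{\min}}+C\psi+C\varepsilon.$$
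By (8), $\mathcal L(-\sum_j\pi_j^{17/16})\le-c\psi+C\varepsilon$. A suitable positive combination of these two functions, $\sqrt\varepsilon\,W_1$ and a constant is the required $W_3$. ∎

Let $O_i$ be a closed ball in $x$-space centred at the belief with $\pi_j/\pi_i=\varepsilon$ for all $j\ne i$. Its radius is any sufficiently large number independent of $\varepsilon$.

**Lemma 2.** *Let $E\subset O_i$ be a Borel set of positive measure. With probability at least $c$, the belief spends at least $c$ units of time in $E$ before time $T$. One can take $T=C/\varepsilon$ for every initial belief, and $T=C/\sqrt\varepsilon$ if initially $\pi_i\ge1/2$. Here $c$ also depends on the radius of $O_i$ and on a lower bound for the measure of $E$.*

*Proof.* As $D$ annihilates affine functions, $\mathbb E\pi(t)=\pi(0)e^{\varepsilon tQ}$. The entries of $e^Q$ are positive. So for some constant $c_0\in(0,1/2]$, we have $\pi_i(1/\varepsilon)\ge c_0$ with probability at least $c_0$. It thus suffices to treat $\pi_i(0)\ge c_0$ and $T=C/\sqrt\varepsilon$.

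Write $\langle\cdot\rangle$ for expected time averages over $[0,\varepsilon^{-1/2}]$. On this interval $\mathbb E\pi_i(t)\ge2c_1$ for a constant $c_1>0$, so $\langle\mathbf 1_{\pi_i\ge c_1}\rangle\ge c_1$. Averaging with $W_1$ gives $\langle\sqrt G\rangle\le C\sqrt\varepsilon$, hence $\langle\mathbf 1_{G>M\varepsilon}\rangle\le C/\sqrt M$ for all $M\ge1$. By (6) and (7),
$$\mathcal L\frac{\pi_j}{\pi_j+\varepsilon/M}\ge cM\mathbf 1_{\pi_j\le\varepsilon/M}-C,$$
so $\langle\mathbf 1_{\pi_j\le\varepsilon/M}\rangle\le C/M$. Fix a large $M$ and note that $\pi_i\pi_j\le G$. With probability at least $c_1/2$, the belief enters
$$\{\pi_i\ge c_1,\ \ \varepsilon/M\le\pi_j\le M\varepsilon/c_1\text{ for all }j\ne i\}$$
by time $\varepsilon^{-1/2}$. This set lies in $O_i$ if the radius is large enough.

On the concentric ball of twice the radius, $\eta$ is bounded uniformly in $\varepsilon$. Consider a Brownian motion with covariance $\Sigma$, killed on leaving that ball. Its transition density is bounded below on $O_i\times O_i$ at times in $[1/2,1]$. With probability at least $c$, it therefore survives until time 1 and spends time at least $c$ in $E$.

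In the clock $\int\kappa\,dt$, the belief differs from this motion by a bounded drift and by jumps at a bounded rate. Girsanov's theorem and the Cauchy–Schwarz inequality give the same conclusion for the belief, on the event of no jump and with a smaller $c$. The two clocks run at comparable speeds. ∎

**Lemma 3.** *Let $u,W\in\mathcal U$ with $W\ge0$, and suppose that $|\mathcal Lu|\le\alpha-\mathcal LW$ for a constant $\alpha\ge0$. Then $|u-z|\le W+C\alpha/\varepsilon$ for some constant $z$. If moreover $W\ge\operatorname{osc}u$ on $\{\pi_i<1/2\}$ for some $i$, then $|u-z|\le W+C\alpha/\sqrt\varepsilon$.*

*Proof.* Let $M_+=\sup(u-W)$, $M_-=\inf(u+W)$ and $z=(M_++M_-)/2$. It suffices to show $M_+-M_-\le C\alpha T$, with $T$ as in Lemma 2. Assume $M_+>M_-$.

Replacing $u$ by $-u$ if necessary, we may suppose that $E=O_i\cap\{u\le z\}$ fills at least half of $O_i$. We have $\mathcal L(u-W)\ge-\alpha$. Stopping at the earlier of $T$ and the entry into $E$ gives
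$$(u-W)(\pi)\le M_+-c(M_+-z)+\alpha T.$$
Taking the supremum over $\pi$ proves the first claim. Under the additional hypothesis, $u-W\le\inf u\le M_-<M_+$ on $\{\pi_i<1/2\}$. The supremum may then be taken over $\{\pi_i\ge1/2\}$, where the shorter horizon applies. ∎

**Lemma 4.** *Fix $\varepsilon$. For each bounded Borel function $h$ there are $\delta\in\mathbb R$ and $v\in\mathcal U$ with*
$$\mathcal Lv+h=\delta.\tag{9}$$
*The number $\delta$ is the long-run average of $h$ from every initial belief. It is positive if $h\ge0$ and $h$ is not almost everywhere zero. The function $v$ is unique if we require $v=0$ at $x=0$, and $\operatorname{osc}v\le C\|h\|_\infty/\varepsilon$. Bounded almost-everywhere convergence of $(\kappa,h)$ implies convergence of $(\delta,v)$ in $\mathbb R\times C^1_{\rm loc}$.*

*Proof.* For $\rho>0$, we first solve $\mathcal Lu-\rho u+h=0$ on a ball, with $u=0$ outside. Divide by $\kappa$, insert a given bounded function into the term $\int u(x+\xi)\,\nu(\pi)(dy)$, and solve the remaining Dirichlet problem. By the maximum principle this map preserves the bound $\|h\|_\infty/\rho$. It is a sup-norm contraction with modulus at most $\sup\bar\nu/(\bar\nu+\rho/\kappa)<1$, where $\bar\nu$ is the mass of $\nu(\pi)$.

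Let the ball grow. The interior estimate yields a global solution $u_\rho\in\mathcal U$ with $|\rho u_\rho|\le\|h\|_\infty$. Lemma 3 with $W=0$ gives $\operatorname{osc}u_\rho\le C\|h\|_\infty/\varepsilon$. By the interior estimate again, $(\rho u_\rho(0),u_\rho-u_\rho(0))$ converges along a sequence $\rho\to0$ to a solution of (9).

Averaging identifies $\delta$, and Lemma 3 with $\alpha=0$ and $W=0$ gives uniqueness. Positivity follows from the Markov property and Lemma 2 with a large ball. Finally, the solutions for a convergent sequence $(\kappa,h)$ are bounded in $W^{2,p}_{\rm loc}$. Equation (9), divided by $\kappa$, passes to subsequential limits, which uniqueness identifies. ∎

Much better bounds hold when $h$ vanishes at the vertices.

**Lemma 5.** *If $0\le h\le CG$, the solution of (9) satisfies $0\le\delta\le C\varepsilon\Lambda$, $\operatorname{osc}v\le C\Lambda$ and*
$$|Dv|\le C\zeta,\qquad\text{where }\ \zeta=(1+\varepsilon/\pi_{\min})^2(G+\varepsilon)^{1/4}.$$
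*If $L=1$, then also $|Bv|\le C\varepsilon^{1/4}$ at all beliefs.*

*Proof.* Averaging with $W_2$ bounds $\delta$. Hence $|\mathcal Lv|\le C\varepsilon\Lambda-\mathcal L(CW_2)$, and Lemma 3 gives $\operatorname{osc}v\le C\Lambda$.

Apply the second part of Lemma 3 with $W=CW_2+2(1-\pi_i)\operatorname{osc}v$ and $\alpha=C\varepsilon\Lambda$. This gives constants $z_i$ with $|v-z_i|\le C\Lambda(1-\pi_i+\sqrt\varepsilon)$. In particular $|z_i-z_j|\le C\Lambda$. The function $w=v-\sum_i\pi_iz_i$ therefore satisfies
$$|w|\le C\Lambda(G+\sqrt\varepsilon),\qquad|Bv-Bw|\le C\varepsilon\Lambda,\qquad|\mathcal Lw|\le C(G+\varepsilon\Lambda).$$

For large constants $M$ and $C_1$, Lemma 1 gives $\mathcal L(C_1W_1\pm w)\le-\sqrt G$ on $\{G>M\varepsilon\}$. The belief thus leaves this set in finite expected time. Stopping at the exit yields
$$|w|\le C_1W_1+C\Lambda\sqrt\varepsilon\le C(G+\varepsilon)^{1/4}.$$
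By (4),
$$|Bw|\le C\frac{\varepsilon}{\pi_{\min}}\Big(1+\frac{\varepsilon}{\pi_{\min}}\Big)(G+\varepsilon)^{1/4}.\tag{10}$$
Since $Dv=Dw=(\mathcal Lw-Bw)/\kappa$, the bound on $Dv$ follows.

Now let $L=1$, so that $G\le2\pi_{\min}$. For any fixed $M$, (10) gives $|Bw|\le C\varepsilon^{1/4}$ on $\{\pi_{\min}\ge\varepsilon/M\}$. Choose $M$ so large that $\hat\beta=\beta+\eta/\kappa\ge c\varepsilon/\pi\ge1$ for $\pi<\varepsilon/M$. There, (3) gives
$$\tfrac12\Sigma w_{xx}+\hat\beta w_x=\hat h,\qquad|\hat h|\le C\varepsilon^{1/4}.$$
With $\Gamma=\exp\int2\hat\beta/\Sigma\,dx$, this reads $(\Gamma w_x)_x=\Gamma_x\hat h/\hat\beta$. As $x\to-\infty$, $\Gamma$ tends to zero and $\Gamma w_x$ has a limit, which must be zero because $w$ is bounded. So $w_x$ is a weighted average of $\hat h/\hat\beta$ over $(-\infty,x)$. Thus $|w_x|\le C\varepsilon^{1/4}\pi/\varepsilon$ and $|Bw|\le C\varepsilon^{1/4}$. The other endpoint is symmetric. ∎

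## 4 Efficient Benchmark and Markov Equilibria

### 4.1 The cooperative problem

If everyone acts myopically, the intensity and the flow regret are
$$\bar\kappa=k_0+N\mathbf 1_{m>s},\qquad\bar r=f-(s\vee m).$$
By (A3) there is a constant $G_0>0$ with the following property. If $G\le G_0$ and $i$ is the most likely state, then $m-s$ has the sign of $\mu_i-s$ and $|m-s|\ge c$. At such beliefs,
$$\bar r=\bar\kappa\sum_{j\ne i}\pi_j\gamma_{ij}H_{ij}.\tag{11}$$
In particular, $0\le\bar r\le CG$ everywhere.

We now construct an approximate solution of (9) for $h=\bar r$. Put $A^\infty=A(\pi^\infty)$, and choose a vector $g$ with $(Qg)_i=A^\infty-A(e_i)$. This is possible because the right-hand side has mean zero under $\pi^\infty$. Define
$$U=U_0+\Lambda\,\pi\cdot g,\qquad U_0=\sum_{i\ne j}\gamma_{ij}\pi_i\pi_j\log\frac1{\pi_j+\varepsilon}.$$
Note that $|U_0|\le C$.

**Lemma 6.** *For every belief and every $\kappa\in[k_0,k_0+N]$,*
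$$|\mathcal L_\kappa U+\bar r-\varepsilon\Lambda A^\infty|\le C\omega+CG\,|\kappa-\bar\kappa|.$$

*Proof.* Let $\varphi(z)=-z\log(z+\varepsilon)$. Then $|\varphi|\le C$, $|\varphi'|\le C\Lambda$ and $|\varphi'(z)-\Lambda|\le1+\sqrt{z/\varepsilon}$. For $i\ne j$ we have $(\pi Q)_j=q_{ij}+O(1-\pi_i)$ and $\pi_i\sqrt{\pi_j}\le\sqrt G$. Hence
$$B[\pi_i\varphi(\pi_j)]=\varepsilon\Lambda\pi_iq_{ij}+O\big(\varepsilon+\varepsilon\Lambda G+\sqrt{\varepsilon G}\big).$$
As $\varepsilon\Lambda G\le C\sqrt{\varepsilon G}$, summing gives $BU_0=\varepsilon\Lambda A+O(\omega)$. By the choice of $g$, $BU=\varepsilon\Lambda A^\infty+O(\omega)$.

We turn to $DU=DU_0$. Both $\pi_i|\lambda_i-\lambda(\pi)|$ and $|J_i-\pi_i|$ are at most $C\pi_i(1-\pi_i)$, and $J_j/\pi_j$ is bounded away from zero. So (1) gives
$$\big|D[\pi_i\varphi(\pi_j)]-\pi_iD\varphi(\pi_j)\big|\le C\pi_i(1-\pi_i)\,\pi_j(1-\pi_j)(1+|\log\pi_j|)\le CG^{3/2}.$$
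By (6), replacing $\varphi(z)$ with $-z\log z$ changes $D\varphi(\pi_j)$ by $O(\varepsilon)$. Direct calculation gives $D(-\pi_j\log\pi_j)=-\pi_jH_j(\pi)$, where
$$H_j(\pi)=\frac{|\lambda_j-\lambda(\pi)|^2}{2\sigma^2}+\int(\ell\log\ell-\ell+1)\,d\nu(\pi),\qquad\ell=\frac{d\nu_j}{d\nu(\pi)}.$$
By (A2), $H_j$ is Lipschitz on the closed simplex, with $H_j(e_i)=H_{ij}$ and $H_j(e_j)=0$. In particular $\pi_jH_j\le CG$.

Let $i^*$ be a most likely state. For $i\ne i^*$ we have $\pi_i\le G$, so $\pi_i\pi_jH_j=O(G^2)$. For $i=i^*$ and $j\neq i^*$ we have $\pi_i\pi_jH_j=\pi_jH_{ij}+O(G^2)$. Therefore
$$DU=-\sum_{j\ne i^*}\pi_j\gamma_{i^*j}H_{i^*j}+O(G^{3/2}+\varepsilon).$$
This gives $|DU|\le C(G+\varepsilon)$. It also gives $\bar\kappa DU+\bar r=O(\omega)$, by (11) where $G\le G_0$, and because $\omega\ge c$ elsewhere. Adding the estimate for $BU$ proves the lemma. ∎

**Proposition 1.** *The least long-run regret per player that a cooperative can achieve is $\varepsilon\Lambda A^\infty+O(\varepsilon)$.*

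*Proof.* The flow regret per player is $\hat r=\bar r+|s-m|\,|\kappa-\bar\kappa|/N$. When $G$ is below a small constant, the second term is at least the term $CG|\kappa-\bar\kappa|$ in Lemma 6. Otherwise that term is $O(\omega)$. With Lemma 1, this gives
$$\mathcal L_\kappa(U-CW_3)+\hat r\ge\varepsilon\Lambda A^\infty-C\varepsilon$$
for all actions. For myopic actions, the same two lemmas give $\mathcal L_{\bar\kappa}(U+CW_3)+\bar r\le\varepsilon\Lambda A^\infty+C\varepsilon$. Averaging proves both bounds. ∎

### 4.2 The strategic problem

Given a Markov profile, let $(\delta_n,v_n)$ solve (9) with $\kappa=k_0+K$ and $h=r(\cdot,k_n)$. Then $\delta_n$ is player $n$'s long-run regret. Define the continuous function
$$F_n=f-\delta_n+Bv_n.\tag{12}$$

**Theorem 1.** *Under (A1)–(A3), for any positive transition rates:*

*(i) A Markov profile is an MPE if and only if it satisfies (2) almost everywhere, with $F_n$ given by (12). In an MPE, no history-dependent deviation is profitable either.*

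*(ii) A symmetric MPE exists.*

*Proof.* (i) If player $n$ replaces $k_n$ by $k'$, the intensity becomes $\kappa'=\kappa+k'-k_n$. Equation (9) gives
$$\mathcal L_{\kappa'}v_n+r(\cdot,k')-\delta_n=(k'-k_n)(Dv_n+s-m)\tag{13}$$
and
$$\kappa\,(Dv_n+s-m)=(k_0+K_{-n})(s-m)-(F_n-s).$$
So (2) says exactly that (13) is non-negative for all $k'$. In that case, averaging shows that no deviation achieves regret below $\delta_n$.

Suppose instead that (2) fails on a set of positive measure. Let $k'$ be the indicator of $\{Dv_n+s-m<0\}$. Then (13) equals $-h$, where $h\ge0$ is not almost everywhere zero. By averaging, the deviation lowers regret by at least the long-run average of $\min\{h,1\}$ under $\kappa'$. This is positive by Lemma 4.

(ii) Fix $\varepsilon$. By Lemma 4 and the interior estimate, the pairs $(\delta_n,v_n)$ from all profiles obey common bounds on $|\delta|$, on $\|v\|_\infty$ and on the $W^{2,p}$ norm over each ball. These bounds define a compact convex set $\mathcal K\subset\mathbb R\times C^1_{\rm loc}$.

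For $(\delta,v)\in\mathcal K$, let $F=f-\delta+Bv$. Off the null set $\{m=s\}$, put
$$X=\frac{F-s}{s-m}-k_0.$$
Where $m<s$, the only symmetric solution of (2) is
$$k=\min\Big\{1,\frac{X^+}{N-1}\Big\}.\tag{14}$$
Where $m>s$, the action $k=1$ solves (2) if $X\le N-1$, and $k=0$ does if $X\ge0$. A selection must jump between these, and we place the jump on a threshold that $X$ cannot follow.

By Jarník (1934), there is a continuous function $\vartheta:\mathbb R\to[0,1]$ that is approximately differentiable at almost no point. Where $m>s$, set $k=1$ if $X\le\vartheta(x_1)$, and $k=0$ otherwise.

The set $\{X=\vartheta(x_1)\}$ is null. Indeed, $X\in W^{1,p}_{\rm loc}$ on $\{m>s\}$, so $X$ is differentiable almost everywhere along almost every line parallel to the $x_1$-axis. If it agreed with $\vartheta$ on a subset of positive measure of such a line, then $\vartheta$ would be approximately differentiable at almost every point of that subset.

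Convergence in $\mathcal K$ therefore implies almost-everywhere convergence of the selected actions. By Lemma 4, the map that sends $(\delta,v)$ to the solution of (9) for the selected profile is continuous from $\mathcal K$ to itself. It has a fixed point by the Schauder–Tychonoff theorem. By (i), the associated profile is an MPE. ∎

### 4.3 Markov perfect equilibria

The functions $F_n$ depend on the player and on the equilibrium. Our main result removes both dependences up to order $\varepsilon$.

**Theorem 2.** *Assume (A1)–(A3), and fix $Q$ with positive off-diagonal entries. There is a constant $C$ such that, for every $\varepsilon\le1/e$, every MPE and every player $n$,*
$$\Big|F_n(\pi)-f(\pi)+\varepsilon\log\tfrac1\varepsilon\,A(\pi)\Big|\le\frac{C\varepsilon}{\pi_{\min}}\qquad\text{whenever }\pi_{\min}\ge\varepsilon,$$
*and*
$$\Big|\delta_n-\varepsilon\log\tfrac1\varepsilon\,A(\pi^\infty)\Big|\le C\varepsilon.$$

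*Proof. Step 1: an equation with myopic regret.* Let $\kappa'$ be the intensity when player $n$ alone deviates to the myopic action. Since $r(\cdot,k_n)\ge\bar r$ and (13) is non-negative,
$$\mathcal L_\kappa v_n+\bar r\le\delta_n\le\mathcal L_{\kappa'}v_n+\bar r.$$
The generator is affine in the intensity. So there is an intensity $\kappa_n$, lying pointwise between $\kappa$ and $\kappa'$, with
$$\mathcal L_{\kappa_n}v_n+\bar r=\delta_n.\tag{15}$$
Wherever all players act myopically, $\kappa_n=\bar\kappa$.

*Step 2: myopic play near the vertices.* Lemma 5 applies to (15), so $|Dv_n|\le C\zeta$ for every player. If $\zeta$ is below a small constant, then $G\le G_0$ and $|Dv_n|<|s-m|$ for every $n$. By (13), all players then act myopically. Consequently, at all beliefs,
$$G\,|\kappa_n-\bar\kappa|\le CG\zeta^{1/4}\le C\omega.$$

*Step 3: comparison with $U$.* Write $\mathcal L=\mathcal L_{\kappa_n}$. By (15), Step 2 and Lemmas 6 and 1,
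$$\big|\mathcal L(v_n-U)-(\delta_n-\varepsilon\Lambda A^\infty)\big|\le C\omega\le C\varepsilon-\mathcal L(CW_3).$$
Averaging with $v_n-U\pm CW_3$ gives $|\delta_n-\varepsilon\Lambda A^\infty|\le C\varepsilon$. Hence $|\mathcal L(v_n-U)|\le C\varepsilon-\mathcal L(CW_3)$, and Lemma 3 gives $\operatorname{osc}(v_n-U)\le C$.

*Step 4: the gradient.* The function $u=v_n-\Lambda\,\pi\cdot g$ now satisfies $\operatorname{osc}u\le C$ and $|\mathcal Lu|\le C$. By (4), $|Bu|\le C\varepsilon/\pi_{\min}$ when $\pi_{\min}\ge\varepsilon$. Finally,
$$f-F_n=\delta_n-\varepsilon\Lambda(A^\infty-A)-Bu=\varepsilon\Lambda A+O(\varepsilon/\pi_{\min}).\qquad∎$$

By Proposition 1, the ratio of equilibrium regret to cooperative regret is $1+O(1/\log(1/\varepsilon))$ in every MPE.

For actions, take a compact set of interior beliefs on which $m<s$ and $k_0<I<k_0+N-1$. By (14), every symmetric MPE satisfies there
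$$k(\pi)=\frac{I(\pi)-k_0}{N-1}-\varepsilon\log\frac1\varepsilon\,\frac{A(\pi)}{(N-1)(s-m(\pi))}+O(\varepsilon).$$
The first term is the separable equilibrium. Since $A>0$, the rate of convergence to it is exactly $\varepsilon\log(1/\varepsilon)$.

### 4.4 Two states

**Theorem 3.** *Under the assumptions of Theorem 2, let $L=1$.*

*(i) In every MPE, $|F_n-f|\le C\varepsilon^{1/4}$ on all of $(0,1)$.*

*(ii) A Markov profile is an almost-everywhere limit of MPE as $\varepsilon\to0$ if and only if it is a separable equilibrium.*

*(iii) For small $\varepsilon$, the symmetric MPE is unique.*

*Proof.* (i) Apply Lemma 5 to (15).

For the other parts, let $P\subset\{m<s\}$ be the compact interval on which $k_0/2\le I\le k_0+N$. Call a profile *regular* if everyone plays $S$ below $P$ and $R$ above $P$. When $F_n=f$, the inequalities in (2) prescribe these actions outside $P$ with a uniform margin, whatever $K_{-n}$ is. So for small $\varepsilon$, the bound in (i) makes (2) outside $P$ equivalent to regularity.

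(ii) The set of actions and values $F_n$ that satisfy (2) is closed, so (i) gives necessity. For sufficiency, fix a separable equilibrium $k^*$ and a small $\varepsilon$.

Every regular profile has $r(\cdot,k_n)\le CG$, so Lemma 5 gives the bound in (i) for it too. On $P$, the first derivative of $v_n$ is $O(\Lambda)$ by (4), and the second is $O(\Lambda)$ by (9). Hence $F_n-f$ has supremum and Lipschitz constant $O(\varepsilon\Lambda)$ on $P$.

These bounds persist on the closed convex hull $\mathcal K'\subset\mathcal K^N$ of the tuples $(\delta_n,v_n)_n$ from regular profiles. For each element of $\mathcal K'$, the functions $X_n=(F_n-s)/(s-m)-k_0$ are thus strictly increasing on $P$ and within $O(\varepsilon\Lambda)$ of $I-k_0$. We assign to that element a regular profile that satisfies (2), distinguishing two kinds of belief in $P$.

*Case 1: $I-k_0$ is more than $\sqrt\varepsilon$ from every integer.* The number of players with an interior action in $k^*$ is then zero or at least two. These players share an action, which is at least $c\sqrt\varepsilon$ from 0 and 1. The inequalities of the other players have slack at least $c\sqrt\varepsilon$.

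Keep the actions of those other players, and determine the interior actions from the equations $K_{-n}=X_n$. This linear system is non-singular, so its solution is within $O(\varepsilon\Lambda)=o(\sqrt\varepsilon)$ of $k^*$. The resulting profile satisfies (2).

*Case 2: $I-k_0$ is within $\sqrt\varepsilon$ of an integer $\ell$.* Then $|X_n-\ell|<1$ for all $n$. If $\ell<0$, everyone plays $S$, and if $\ell\ge N$, everyone plays $R$. Otherwise let $E=\{n:X_n>\ell\}$. If $|E|>\ell$, the first $\ell+1$ members of $E$ play $R$. If $|E|\le\ell$, its members and the first $\ell-|E|$ other players do so. The rest play $S$, and (2) holds in each case.

Each equation $X_n=\ell$ holds at no more than one belief in $P$. So convergence in $\mathcal K'$ implies almost-everywhere convergence of the assigned profiles. As in Theorem 1, there is a fixed point, and it is an MPE. Almost every belief in $P$ falls under Case 1 for all small $\varepsilon$, so these equilibria converge to $k^*$.

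(iii) For small $\varepsilon$, every MPE is regular. By (9) and (14), a symmetric MPE then satisfies $-Dv=\Phi(\pi,F)$, where
$$
\Phi(\pi,F)=\begin{cases}\min\Big\{\dfrac{F-s}{k_0},\ \max\Big\{s-m,\dfrac{F-m}{k_0+N}\Big\}\Big\}&\text{if }m<s,\\[2ex]\dfrac{F-m}{k_0+N}&\text{if }m\ge s.\end{cases}\tag{16}
$$
Take two symmetric MPE with $\delta\ge\tilde\delta$. Write $\Phi(\pi,F)-\Phi(\pi,\tilde F)=\theta\,(F-\tilde F)$, with $\theta=1/k_0$ where $F=\tilde F$. Then $0\le\theta\le1/k_0$, and $\theta\ge1/(k_0+N)$ outside $P$. The function $u=v-\tilde v$ satisfies
$$(D+\theta B)u=\theta(\delta-\tilde\delta)\ge0.$$

A subsolution of $D+\theta B$ on an open interval that attains its global maximum there is constant on that interval. To see this, subtract the maximum, discard the non-positive term $\int u(x+\xi)\,\nu(\pi)(dy)$ in (3), and apply the strong maximum principle.

The function $\Psi=-\log\pi-\log(1-\pi)$ has $|D\Psi|\le C$ and $B\Psi\le C-c\varepsilon/\pi_{\min}$. So $(D+\theta B)\Psi\le0$ outside some compact interval. For $t>0$, the function $u-t\Psi$ tends to $-\infty$ at both ends, and hence attains its maximum in that compact interval. Letting $t\to0$ shows that $u$ attains its supremum. Thus $u$ is constant, $\delta=\tilde\delta$ and $F=\tilde F$. The two strategies coincide. ∎

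### 4.5 Brownian payoffs

In Example 2.1, switching need not be slow.

**Theorem 4.** *Consider two states, Brownian payoffs and any $p_0,p_1>0$.*

*(i) In every MPE, $s\vee m<F_n<f$ on $(0,1)$. Hence everyone plays $R$ where $m\ge s$, and everyone plays $S$ where $m<s$ and $I\le k_0$.*

*(ii) The symmetric MPE is unique. Its function $F$ is strictly decreasing in $\sigma$ at every belief. So is the equilibrium action wherever it is interior, and such beliefs form a non-empty open set.*

*Proof.* (i) Drop the player's index in (15), so that $\kappa av''+bv'+\bar r=\delta$. Put
$$\Gamma(\pi)=\exp\int_{\pi^\infty}^\pi\frac b{\kappa a},\qquad\chi=\frac{\delta-\bar r}b.$$
The function $\Gamma$ vanishes faster than any power at both ends, and
$$(\Gamma v')'=\frac{\Gamma(\delta-\bar r)}{\kappa a}=\Gamma'\chi.$$
So $\Gamma v'$ has limits at 0 and 1, and these are zero because $v$ is bounded.

Consider the probability density proportional to $\Gamma/(\kappa a)$. Under it, $\bar r$ has mean $\delta$. Also $b$ has mean zero, so the belief has mean $\pi^\infty$. As $\bar r$ is concave and not affine, Jensen's inequality gives $\delta<\bar r(\pi^\infty)$. Now
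$$(p_0+p_1)\chi(\pi)=\frac{\delta-\bar r(\pi^\infty)}{\pi^\infty-\pi}+\frac{\bar r(\pi^\infty)-\bar r(\pi)}{\pi^\infty-\pi},$$
which shows that $\chi$ is strictly decreasing on each side of $\pi^\infty$.

For $\pi<\pi^\infty$, $v'(\pi)$ is a weighted average of $\chi$ over $(0,\pi)$, so it exceeds $\chi(\pi)$. For $\pi>\pi^\infty$, it is a weighted average over $(\pi,1)$, so it is below $\chi(\pi)$. In both cases
$$F-(s\vee m)=b\,(v'-\chi)>0.$$
At $\pi^\infty$, the left-hand side is $\bar r(\pi^\infty)-\delta>0$.

Since $F-(s\vee m)=-\kappa av''$, the derivative $v'$ decreases strictly, from $\chi(0)=\delta/p_0$ to $\chi(1)=-\delta/p_1$. Therefore
$$f-F=(1-\pi)(\delta-p_0v')+\pi(\delta+p_1v')>0.$$
The statements about actions follow from (2).

(ii) Take symmetric MPE for noise levels $\sigma\le\tilde\sigma$. By (i), $-av''=\Phi(\pi,F)$ and $-\tilde a\tilde v''=\Phi(\pi,\tilde F)>0$, with $\Phi$ as in (16). Define $\theta$ as in the proof of Theorem 3. By (i), it is bounded away from zero near both ends. Put
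$$y=v'-\tilde v',\qquad\Delta=\delta-\tilde\delta,\qquad h=\Phi(\pi,\tilde F)\Big(\frac1{\tilde a}-\frac1a\Big),\qquad\Gamma=\exp\int_{\pi^\infty}^\pi\frac{\theta b}a.$$
Then $F-\tilde F=by-\Delta$ and $(\Gamma y)'=\Gamma(\theta\Delta/a+h)$. The function $y$ is bounded, and $\Gamma$ vanishes faster than any power at both ends. Hence
$$\Delta\int_0^1\Gamma\theta/a=-\int_0^1\Gamma h.$$

If $\sigma=\tilde\sigma$, then $h=0$, so $\Delta=0$ and $y=0$. This proves uniqueness.

If $\sigma<\tilde\sigma$, then $h>0$ and $\Delta<0$. As $b'<0$, away from $\pi^\infty$ we have
$$\Big(\Gamma\,\frac{F-\tilde F}b\Big)'=\Gamma\Big(h+\frac{\Delta b'}{b^2}\Big)>0.$$
The differentiated function vanishes at 0 and 1, so it has the sign of $b$ on each side of $\pi^\infty$. Thus $F>\tilde F$ there, and $F-\tilde F=-\Delta>0$ at $\pi^\infty$.

The claim about actions follows from (14). The function $X$ is continuous on $\{m<s\}$, negative near 0, and tends to infinity as $m\uparrow s$, so interior actions do occur. ∎

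## 5 Concluding Remarks

Separability makes equilibrium actions independent of the payoff process. In the models studied here, switching breaks this invariance in a specific way. To first order, all players in all Markov equilibria subtract the same learning cost from the full-information payoff. Two processes with the same means and the same divergences $H_{ij}$ give the same best-response thresholds up to $O(\varepsilon)$ at each interior belief.

The proofs use the background signal, positive transition rates, bounded likelihood ratios and the non-degeneracy in (A1). They do not cover pure Poisson learning, conclusive news, absorbing states, or a scalar signal with more than two states. With more than two states, we have not shown that the symmetric equilibrium is unique or that every separable equilibrium is a limit.
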